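# A Direct Convergence Proof for Implicit Lyapunov Control of the Quantum Liouville Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cong, Meng and Liu control a closed quantum system by a continuous feedback that contains a small, implicitly defined perturbation of the internal Hamiltonian. Their main theorem assumes that the perturbed system is strongly regular and fully connected, and that the Lyapunov observable is nondegenerate and commutes with the perturbed Hamiltonian. It concludes that the state becomes diagonal. We give a short proof that needs no invariance principle and no solution of the free dynamics. The matrices whose expectation values tend to zero form a linear space closed under commutation with the limiting Hamiltonian, and this forces the space to contain every off-diagonal matrix unit. Here "diagonal" refers to the eigenbasis of the perturbed Hamiltonian, as in the later restatement by Cong, Meng and Kuang. A two-level example shows that the statement is false in the unperturbed basis.

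## 1. Introduction

Lyapunov control steers a quantum system by choosing fields that make a function of the state decrease. The decrease holds by construction, so the work lies in finding out where the state goes. The relevant earlier results fall into two groups.

I) For the Schrödinger equation, Mirrahimi, Rouchon and Turinici (2005) related convergence to controllability of the linearized system. For the degenerate case, in which this controllability fails, Beauchard et al. (2007) introduced an implicit Lyapunov function defined by a fixed point; see also Zhao et al. (2009). Convergence is obtained from LaSalle's invariance principle. In the shortest version known to us, one solves the free equation on the invariant set and uses the linear independence of exponentials with distinct frequencies (Cong, Meng & Kuang, 2013, Theorem 1).

II) For the quantum Liouville equation, the nondegenerate case was studied by Altafini (2005) and by Wang and Schirmer (2010). Cong, Meng and Liu (2012), cited below as CML, carried the implicit method over to density operators. The proof of their main result, Theorem 1, uses the implicit function theorem, explicit derivatives of the perturbation and of the Lyapunov function, LaSalle's principle, a commutator series for the free evolution, and two Vandermonde systems. Cong, Meng and Kuang (2013, Theorem 3) restate the theorem and prove it in the same way. The last three ingredients also appear in Kuang, Dong and Petersen (2015).

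This paper proves the theorem of CML directly along the given trajectory, with the same control laws. There are two simplifications. First, we take the argument of the implicit equation as the Lyapunov function, so one contraction estimate gives both its existence and its decrease. Second, we study the linear space of matrices whose expectations tend to zero. This removes the passage to an invariant set and the whole analysis of the dynamics on it. The proof gives convergence to a single equilibrium, and it needs the nondegeneracy conditions only at the limiting value of the perturbation.

The statement needs one correction. CML write their fourth hypothesis and their conclusion with matrix elements in the original basis. The passage to their Eq. (29) is justified only in a basis that diagonalizes the Lyapunov observable, and Section 5 shows that the literal statement is false. We prove the theorem in the eigenbasis of the perturbed Hamiltonian, which is the form given by Cong, Meng and Kuang (2013).

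The individual tools are classical. The fixed point construction follows Beauchard et al. (2007), and iterated commutators in damping control go back to Jurdjevic and Quinn (1978). Repeated use of the lemma of Barbălat (1959) is a familiar device in nonlinear control, and the lemma has been applied to quantum control in the interaction picture (see Cong & Meng, 2013, Section 2.3). Our last step is the textbook argument that an invariant subspace contains the eigencomponents of its elements. The contribution is their combination into a short, complete proof for the implicit feedback.

Section 2 describes the system, and Section 3 constructs the control laws. Section 4 proves the main theorem and then treats the case in which the perturbation tends to zero. Section 5 gives the example, and Section 6 concludes.

## 2. Description of Problem

Let $H_0,H_1,\dots,H_r$ be Hermitian $N\times N$ matrices and let $\rho_f$ be a target density matrix. The state space is the compact manifold
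$$\mathcal O=\{U\rho_fU^\dagger : U\text{ unitary}\}.$$
The controls are $u_k=C_k\gamma+v_k$, where $C_k\in\{0,1\}$ and $\gamma\in[0,\gamma^*]$ is the perturbation. With $H(\gamma)=H_0+\gamma\sum_kC_kH_k$, the Liouville equation reads
$$i\dot\rho=\Big[H(\gamma)+\sum_{k=1}^r v_kH_k,\ \rho\Big],\qquad \rho(0)\in\mathcal O. \tag{1}$$
By cyclicity of the trace, every matrix $A$ satisfies
$$\operatorname{tr}(A\dot\rho)=i\operatorname{tr}\Big(\Big[H(\gamma)+\sum_k v_kH_k,\ A\Big]\rho\Big). \tag{2}$$
The problem is to determine the behavior of $\rho(t)$ as $t\to\infty$ under the feedback of the next section.

## 3. Design of control laws

The following design data, taken from CML, are assumed throughout.

- The Lyapunov observable, or imaginary mechanical quantity, is a continuously differentiable family of Hermitian matrices $P_\gamma$ with
$$[P_\gamma,H(\gamma)]=0\qquad(0\le\gamma\le\gamma^*). \tag{3}$$
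Put $C=\max_\gamma\|dP_\gamma/d\gamma\|$, in the operator norm.
- The function $\theta:[0,\infty)\to[0,\gamma^*]$ is smooth, $\theta(0)=0$, and $0<\theta'(s)<L:=1/(2+2C)$ for $s>0$. We set $\theta(s)=0$ for $s<0$, so that $\theta$ is nondecreasing and $L$-Lipschitz on $\mathbb R$.
- The gains $K_k$ are positive. The functions $f_k$ are continuous and monotone, with $xf_k(x)>0$ for $x\ne0$.

CML define $C$ with a larger norm, so their bound on $\theta'$ implies ours. They do not spell out the continuity of $f_k$, but their use of LaSalle's principle presupposes it.

The control laws are
$$\gamma=\theta(s),\qquad s=\operatorname{tr}\big(P_\gamma(\rho-\rho_f)\big), \tag{4}$$
$$v_k=K_kf_k(x_k),\qquad x_k=i\operatorname{tr}\big([P_\gamma,H_k]\rho\big)\in\mathbb R. \tag{5}$$
We use $s$ as the Lyapunov function, in place of $\operatorname{tr}(P_\gamma\rho)$. Put $q=2CL<1$.

**Lemma 1:** For each $\rho\in\mathcal O$, Eq. (4) has a unique solution $(s(\rho),\gamma(\rho))$, and this solution is Lipschitz in $\rho$.

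**Proof:** The trace norm of $\rho-\rho_f$ is at most 2. Hence $s\mapsto\operatorname{tr}(P_{\theta(s)}(\rho-\rho_f))$ is a contraction of $\mathbb R$ with constant $q$, and it has a unique fixed point. Subtracting the fixed point equations for two states gives
$$(1-q)\,|s(\rho)-s(\sigma)|\le\max_\gamma\|P_\gamma\|\;\|\rho-\sigma\|_1.\qquad\square$$

The closed loop is therefore a continuous tangent vector field on the compact manifold $\mathcal O$. Its solutions exist for all $t\ge0$ and are Lipschitz in $t$. Everything below applies to any solution, so uniqueness is not needed.

**Lemma 2:** Along any solution, $\gamma(t)$ has a limit $\bar\gamma$, and $D=\sum_kv_kx_k\ge0$ is integrable on $[0,\infty)$.

**Proof:** By (2) and (3), $\operatorname{tr}(P_\gamma\dot\rho)=-D$. The functions $s(t)$ and $\gamma(t)$ are Lipschitz, and differentiating (4) gives, almost everywhere,
$$|\dot s+D|=\Big|\dot\gamma\,\operatorname{tr}\Big(\frac{dP_\gamma}{d\gamma}(\rho-\rho_f)\Big)\Big|\le q|\dot s|.$$
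Since $D\ge0$ and $q<1$, this forces $\dot s\le0$ and $D\le-2\dot s$. Both claims follow because $s$ is bounded and $\gamma=\theta(s)$. □

## 4. Convergence analysis

We use Barbălat's lemma, whose proof is included for completeness.

**Lemma 3:** If $g:[0,\infty)\to\mathbb C$ has a finite limit at infinity and a uniformly continuous derivative, then $\dot g(t)\to0$.

**Proof:** Given $\varepsilon>0$, uniform continuity provides $h>0$ such that $\dot g(t)$ is within $\varepsilon$ of its average $(g(t+h)-g(t))/h$ for all $t$. This average tends to zero. □

By (3), $H(\gamma)$ and $P_\gamma$ have a common orthonormal eigenbasis. Denote their eigenvalues by $\lambda_j$ and $p_j$, respectively, and put $\omega_{jl}=\lambda_j-\lambda_l$. With matrix elements taken in this basis, the four conditions of the theorem are:

i) the frequencies $\omega_{jl}$, $j\ne l$, are pairwise distinct (hence nonzero, since $\omega_{lj}=-\omega_{jl}$);

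ii) for each $j\ne l$ there is a $k$ with $(H_k)_{jl}\ne0$;

iii) the commutation relation (3), which is already assumed;

iv) the numbers $p_j$ are pairwise distinct.

Let $E$ be the set of $\rho\in\mathcal O$ that are diagonal in a common eigenbasis of $H(\gamma(\rho))$ and $P_{\gamma(\rho)}$.

**Theorem 1:** Let $\rho(t)$ solve (1) with the control laws of Section 3. Suppose that i), ii) and iv) hold for every $\gamma\in[0,\gamma^*]$, or merely for $\gamma=\bar\gamma$. Then $\rho(t)$ converges to an equilibrium in $E$. In particular, it converges to the largest invariant set in $E$.

**Proof:** Put $H=H(\bar\gamma)$ and $P=P_{\bar\gamma}$, and work in their common eigenbasis. Consider the complex linear space
$$\mathcal A=\{A\in\mathbb C^{N\times N}:\ \operatorname{tr}(A\rho(t))\to0\text{ as }t\to\infty\}.$$
Since $\rho(t)$ is Lipschitz and $\mathcal O$ is compact, every continuous function of $\rho(t)$ is uniformly continuous in $t$. This applies to $D$ and to $\dot\rho$.

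*Step 1: $v_k\to0$ and $[P,H_k]\in\mathcal A$.* By Lemma 2, we may apply Lemma 3 to $\int_0^tD$, so $D\to0$. Each term $K_kx_kf_k(x_k)$ of $D$ is nonnegative, and is bounded away from zero when $x_k$ is. Hence $x_k\to0$ and $v_k\to0$. Since $P_{\gamma(t)}\to P$, the definition of $x_k$ gives $[P,H_k]\in\mathcal A$.

*Step 2: if $A\in\mathcal A$, then $[H,A]\in\mathcal A$.* Lemma 3, applied to $\operatorname{tr}(A\rho)$, gives $\operatorname{tr}(A\dot\rho)\to0$. Since $\gamma\to\bar\gamma$ and $v_k\to0$, Eq. (2) reads $\operatorname{tr}(A\dot\rho)=i\operatorname{tr}([H,A]\rho)+o(1)$.

*Step 3: $\rho_{lj}(t)\to0$ for $j\ne l$.* By ii) and iv), one of the matrices $[P,H_k]\in\mathcal A$ has a nonzero $(j,l)$ entry $(p_j-p_l)(H_k)_{jl}$. The map
$$A\mapsto[H,A]-\omega_{ab}A$$
preserves $\mathcal A$ and multiplies each entry $A_{mn}$ by $\omega_{mn}-\omega_{ab}$, so it erases the $(a,b)$ entry. Apply these maps to $[P,H_k]$ in turn, for all $(a,b)\ne(j,l)$. Only the $(j,l)$ entry remains, and by i) it is still nonzero. Thus $|j\rangle\langle l|\in\mathcal A$, which says that $\rho_{lj}(t)\to0$.

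The set $\mathcal O$ contains at most $N!$ diagonal matrices, so the continuous curve $\rho(t)$ converges to one of them. By continuity, $\gamma=\bar\gamma$ and $v_k=0$ at the limit. The limit therefore lies in $E$ and is an equilibrium of (1). □

Without iv), Step 3 still gives $(p_j-p_l)\rho_{lj}(t)\to0$, that is, $[P,\rho(t)]\to0$. The proof never requires $H_0$ or $\rho_f$ to be diagonal. It also covers the constant control offsets of Cong, Meng and Kuang (2013), which can be absorbed into $H_0$.

For a degenerate system, i) or ii) fails at $\gamma=0$, so the case $\bar\gamma=0$ needs its own argument. It is settled by the ordering rule of CML (their Theorem 2), through the standard minimization of a trace over a unitary orbit (compare Wang & Schirmer, 2010, Section IV).

**Theorem 2:** Suppose that $P_0$ has distinct eigenvalues $p_j$, that $\rho_f$ is diagonal in its eigenbasis, and that $p_j>p_l$ implies $(\rho_f)_{jj}\le(\rho_f)_{ll}$. Then $\rho_f$ is an equilibrium in $E$, and every solution with $\bar\gamma=0$ converges to it. Consequently, if in addition i), ii) and iv) hold for $0<\gamma\le\gamma^*$, every solution converges to an equilibrium in $E$.

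**Proof:** We have $\gamma(\rho_f)=0$, and $\rho_f$ commutes with $P_0$ and $H_0$. So $\rho_f$ is an equilibrium in $E$.

Let $\sigma$ minimize $\operatorname{tr}(P_0\sigma)$ on $\mathcal O$. Differentiating along $e^{-itB}\sigma e^{itB}$ gives $\operatorname{tr}(B[\sigma,P_0])=0$ for all Hermitian $B$. Hence $\sigma$ commutes with $P_0$ and is diagonal. Exchanging two diagonal entries cannot lower the trace, so $(p_j-p_l)(\sigma_{ll}-\sigma_{jj})\ge0$. Thus $\sigma$ has the same eigenvalues as $\rho_f$, in the same order, and $\rho_f$ is the unique minimizer.

If $\bar\gamma=0$, every limit point $\sigma$ of $\rho(t)$ has $\gamma(\sigma)=0$. By (4), $\operatorname{tr}(P_0(\sigma-\rho_f))\le0$, so $\sigma=\rho_f$. Solutions with $\bar\gamma>0$ are covered by Theorem 1. □

Given iv) at $\gamma=0$, the assumptions on $\rho_f$ in Theorem 2 are already implicit in CML, where $\theta$ is defined only on $[0,\infty)$. Indeed, if $\operatorname{tr}(P_0(\rho-\rho_f))<0$ for some $\rho$, this negative number is the unique fixed point $s(\rho)$. Their feedback is therefore defined on all of $\mathcal O$ only if $\rho_f$ is the minimizer just described.

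## 5. A two-level example

The following exact example shows that the choice of basis in Theorem 1 is necessary. Take $r=C_1=K_1=\gamma^*=1$, $f_1(x)=x$, and
$$H_0=\sigma_z,\qquad H_1=\sigma_x,\qquad\rho_f=\operatorname{diag}(0,1),\qquad\theta(s)=\tfrac17\tanh s\quad(s\ge0),$$
where $\sigma_x,\sigma_z$ are Pauli matrices. With $\varphi=\arctan\gamma$, put
$$\Pi_\gamma=\tfrac12(I+\cos\varphi\,\sigma_z+\sin\varphi\,\sigma_x),\qquad P_\gamma=I+\Pi_\gamma.$$
Here $\Pi_\gamma\in\mathcal O$ is the projection onto the upper eigenvector of $H(\gamma)$, so iii) holds.

The moduli of the entries of $dP_\gamma/d\gamma$ sum to less than 2, so $\theta$ is admissible, also in the norm of CML. The frequencies are $\pm2\sqrt{1+\gamma^2}$, and $\sigma_x$ does not commute with $H(\gamma)$. This gives i) and ii). The eigenvalues of $P_\gamma$ are 2 and 1, and its diagonal entries in the original basis are $(3\pm\cos\varphi)/2$. Hence iv) holds in either basis, and the ordering rule holds as well.

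Now $\operatorname{tr}(P_\gamma(\Pi_\gamma-\rho_f))=(1+\cos\varphi)/2$. By the intermediate value theorem, there is a $c\in(0,1)$ with
$$c=\theta\Big(\frac12+\frac1{2\sqrt{1+c^2}}\Big).$$
Then $\gamma(\Pi_c)=c$. Since $\Pi_c$ commutes with $P_c$ and $H(c)$, it is an equilibrium. Its off-diagonal entry in the original basis is $c/(2\sqrt{1+c^2})\ne0$.

This constant solution does not become diagonal in the original basis, and it does not approach $\rho_f$. Thus the informal claim in CML that the target is reached from every initial state also fails for this feedback. This agrees with the topological obstruction to global stabilization discussed by Altafini (2005).

## 6. Conclusion

Under conditions i)–iv), read in the eigenbasis of the perturbed Hamiltonian, the implicit feedback drives every trajectory to an equilibrium that is diagonal in that basis. The proof rests on three facts about the space of matrices with vanishing expectations: it contains $[P,H_k]$, it is closed under commutation with $H$, and it therefore contains every off-diagonal matrix unit. If the perturbation tends to zero and the assumptions of Theorem 2 on $P_0$ and $\rho_f$ hold, the limit is the target, with no regularity or connectivity assumption on the unperturbed system.
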